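\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\N{\mathrm{N}}
\def\Ve{V_{\mathrm{eff}}}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large Shortest Model-assisted Confidence Intervals for Local Average Treatment Effects without Sparse Outcome Models}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider inference about the population local average treatment effect when the instrument propensity score follows a sparse logistic model. Sun and Tan (2020) obtained Wald intervals that tolerate misspecified treatment and outcome regressions, provided that the limits of the fitted coefficients are very sparse. We remove this requirement and determine how short an interval can then be. Our method averages regression fits over subsets of the data and calibrates the average. We prove a central limit theorem which allows the fits to have no limit. The resulting intervals have asymptotically exact coverage, and their variance is no larger than if the same fits were used with the true propensity score. For linear outcome models with coefficients in an arbitrary ellipsoid and sub-Gaussian regressors, we find the optimal length with its exact constant. The corresponding variance is the semiparametric bound plus a least favorable ridge prediction risk. This includes treatment effects whose heterogeneity is too dense to be estimated consistently.

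\section{Introduction}

An instrumental variable (IV) is often credible only after adjustment for many covariates. Its assignment may depend on a few of them, while outcomes and treatment effects depend on a great many. Model-assisted inference suits this situation. Coverage rests on a model for the instrument, and regression models serve to shorten the interval.

Sun \& Tan (2020) developed such inference for the local average treatment effect (LATE). Their theorem needs the limiting coefficients of every regression to be as sparse as those of the instrument model. Without that condition, two questions arise. The first is whether the population LATE can be covered at the exact level when a regression fit reuses the data and remains random in the limit. The second is how short an interval can be when the outcome regression cannot be estimated consistently.

We answer both questions under the original sparsity condition on the instrument model. For the first, we show that it suffices for the fit to be insensitive to changes in a vanishing fraction of the data. For the second, we give upper and lower bounds with matching constants over ellipsoids of linear outcome models. The lower bound holds even if the instrument propensity score is known.

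\vspace{.1in}
\noindent{\bf Related work.}
Tan (2020) and Smucler et al.~(2019) allow misspecified regressions with sparse or approximately sparse limits. Wang \& Shah (2020) obtained root-$n$ inference with a sparse propensity score and arbitrary outcome regressions. Liu et al.~(2023) allowed either model to be the sparse one and treated the LATE, and Gu (2026) extended the idea to general learners. Root-$n$ estimation without outcome sparsity is therefore known. Our calibration step is the program of Wang \& Shah, with the box constraint used by Liu et al. For inconsistent fits, those two papers center their normal approximations at an effect averaged over an evaluation subsample. Liu et al.\ leave efficiency, and lower bounds with tight constants, as an open problem.

With known propensity scores, Robins \& Ritov (1997) showed that the semiparametric bound may not be uniformly attainable. Mou et al.~(2022) related the excess risk to a weighted prediction error, up to constant factors. For randomized experiments, Wager et al.~(2016) computed the variance of ridge adjustment under Gaussian designs, Wu \& Gagnon-Bartsch (2018) estimated the covariances of leave-one-out terms, and Lu et al.~(2023) analyzed least squares with many covariates. Jiang et al.~(2022) found that covariances between folds persist in Gaussian designs of proportional dimension. The stability conditions of Chen et al.~(2022) make the effects of data reuse vanish, whereas ours permit them. We also use the observation of Soloff et al.~(2024) that bagging limits the influence of each part of the data, and the Gaussian priors of Pinsker (1980).

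\section{Background}

We observe $n$ independent copies of $O=(Y,D,Z,X)$, consisting of an outcome, a binary treatment, a binary instrument and covariates. Their law $P$ may change with $n$. We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the $L_2(P)$ norm of a function, and $[x]_b$ for $x$ truncated to $[-b,b]$.

\subsection{IV assumptions and LATE}

Let $D(z)$ and $Y(d)$ be potential treatments and outcomes, with $D=D(Z)$ and $Y=Y(D)$. The IV assumptions are that $Z$ is independent of these variables given $X$, that $D(1)\ge D(0)$, that $\kappa=P\{D(1)>D(0)\}>0$, and that $\pi(X)=P(Z=1|X)$ lies in $(0,1)$. Define
\[
v=\pi(1-\pi),\qquad \xi=(Z-\pi)/v,\qquad \omega=v\xi^2,\qquad \Delta(U)=E(\xi U).
\]
Then $E(\xi|X)=0$ and $E(\omega|X)=1$. The LATE $\theta=E\{Y(1)-Y(0)|D(1)>D(0)\}$ equals $\Delta(Y)/\kappa$, and $\kappa=\Delta(D)$ (Angrist et al.~1996; Tan 2006; Fr\"olich 2007). Replacing $Y$ by $DY$ or $(D-1)Y$ gives the complier means $\theta_1$ or $\theta_0$.

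\subsection{Models and existing estimators}

The instrument model is
\begin{align}
\pi(x)=[1+\exp\{-\gamma^{*\T}f(x)\}]^{-1},\qquad f=(1,f_1,\ldots,f_p)^\T . \label{eq:pi}
\end{align}
Let $S_\gamma$ consist of the intercept and the support of $\gamma^*$, and let $s=|S_\gamma|$.

For a response $U$ and working regressions $\mu_z(x)$ for $E(U|Z=z,X=x)$, augmented inverse probability weighting averages $\xi(U-g)$ with $g=(1-\pi)\mu_1+\pi\mu_0$. Put $g^*=E(\omega U|X)$ and $\|g\|_v^2=E(g^2/v)$. Because $E\{\xi^2(U-g^*)|X\}=0$,
\begin{align}
\var\{\xi(U-g)\}=\Ve+\|g-g^*\|_v^2,\qquad \Ve=\var\{\xi(U-g^*)\}. \label{eq:var}
\end{align}
For $U=Y-\theta D$, the semiparametric bound for $\theta$ is $\Ve/\kappa^2$.

Sun \& Tan fit treatment and outcome regressions on at most $q\ge p$ terms by weighted Lasso. Let $s'$ count the nonzero limiting coefficients. Their Proposition 1 gives a normal limit for $\theta_1$ if $(s+s')\log(eq)=o(n^{1/2})$. It also requires bounded regressors and linear predictors, a compatibility condition for each regression, and conditionally sub-Gaussian residuals. The variance is $\var\{\xi(U-\bar g)\}/\kappa^2$, where $U=DY-\theta_1D$ and $\bar g$ is formed from the limiting fits.

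\section{Methods and theory}

\subsection{Averaged and calibrated estimation} \label{sec:method}

We first estimate $\Delta=\Delta(U)$. Fix $\epsilon\in(0,1/2]$ and $b\ge1$, and choose $B=B_n$ with
\begin{align}
B\to\infty,\qquad B^3s\log(ep)=o(n^{1/2}),\qquad \lambda=B\{\log(ep)/n\}^{1/2}. \label{eq:tune}
\end{align}
Divide the sample into two pilot blocks and $m$ main blocks $I_1,\ldots,I_m$, all of equal size. The main blocks contain $N=nm/(m+2)$ observations. Block averages are denoted by $\tilde E$.

\emph{Step 1.} On the first pilot block, let $\hat\gamma$ minimize the penalized calibration loss
\[
\tilde E\{Ze^{-\gamma^\T f}+(1-Z)\gamma^\T f\}+\lambda\|\gamma_{1:p}\|_1 .
\]
This defines $\hat v,\hat\xi,\hat\omega$. The response $U$ may depend on this block. On the second pilot block, compute $\hat M=\tilde E(\hat\omega Uf)$.

\emph{Step 2.} A \emph{learner} gives, for each $A\subset\{1,\ldots,m\}$, an estimate $\hat g_A$ of $g^*$ with $|\hat g_A|\le b$. It applies one symmetric rule to the observations in the blocks of $A$, and the rule may depend on the pilots. Let $E_A$ average over a random $A$ which omits each block independently with probability $\epsilon$. For a set $J$ of blocks, put
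\[
\hat g^J=E_A\,\hat g_{A\setminus J}.
\]
We abbreviate the superscripts $\{k\}$ and $\{k,l\}$ to $k$ and $kl$.

\emph{Step 3.} For $|J|\le2$ and $k\in J$, let $(y_i^J)_{i\in I_k}$ solve, on block $I_k$,
\begin{align}
\min_y\ \tilde E\{(y-\hat g^J)^2/(2\hat v)\}\quad\text{subject to}\quad \max_i|y_i|\le B,\quad \|\tilde E(yf)-\hat M\|_\infty\le\lambda. \label{eq:qp}
\end{align}
Set $y^J=0$ if the program is infeasible.

\emph{Step 4.} Compute $\hat\Delta=N^{-1}\sum_k\sum_{i\in I_k}\hat\xi_i(U_i-y_i^k)$ and
\begin{gather*}
\hat T_k=N^{-1/2}\sum_{i\in I_k}\{\hat\xi_i(U_i-y_i^k)-\hat\Delta\},\qquad
\hat T_{kl}=N^{-1/2}\sum_{i\in I_k}\hat\xi_i(y_i^{kl}-y_i^k),\\
\hat V=\Big(\sum_k\hat T_k^2+\sum_{k\ne l}\hat T_{kl}\hat T_{lk}\Big)_+ .
\end{gather*}
The second sum in $\hat V$ estimates the covariances between blocks.

For the LATE, let $\tilde\theta=\tilde E(\hat\xi Y)/\tilde E(\hat\xi D)$ on the first pilot block. Apply the four steps to $Y-\tilde\theta D$ to obtain $(\hat\Delta,\hat V)$, and to $D$ with the zero learner to obtain $\hat\kappa$. Our estimator and interval are
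\begin{align}
\hat\theta=\tilde\theta+\hat\Delta/\hat\kappa,\qquad \hat\theta\pm z_{\alpha/2}(\hat V/N)^{1/2}/|\hat\kappa|, \label{eq:ci}
\end{align}
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

Unless $m$ is declared fixed, limits are taken as $n\to\infty$ and then $m\to\infty$. By a diagonal argument they also hold when $m=m_n\to\infty$ slowly enough. The method uses $2^m$ fits and $m^2$ quadratic programs, a polynomial number if $m\le\log n$.

\begin{pro} \label{pro}
Suppose that the IV assumptions and (\ref{eq:tune}) hold, that Assumptions \ref{a1}--\ref{a2} below hold with $U=Y-\theta D$, and that the learner satisfies Assumption \ref{a3}.
\begin{itemize}
\item[(i)] Let $(\hat\Delta_t,\hat V_t)$ be computed from $Y-tD$. The set $\{t:|\hat\Delta_t|\le z_{\alpha/2}(\hat V_t/N)^{1/2}\}$ contains $\theta$ with probability tending to $1-\alpha$, however small $\kappa$ is.
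\item[(ii)] If $\kappa$ is bounded away from 0, then $N^{1/2}\hat\kappa(\hat\theta-\theta)/\hat V^{1/2}\to_{\mathcal D}\N(0,1)$.
\item[(iii)] If in addition $\|\hat g_A-\bar g\|=o_p(1)$ for a nonrandom $\bar g$ and all nonempty $A$, then $\hat V\le\var\{\xi(U-\bar g)\}+o_p(1)$.
\end{itemize}
The same statements hold for $\theta_1$ and $\theta_0$.
\end{pro}

Part (i) inverts a test as in Anderson \& Rubin (1949); see Ma (2023) for a high-dimensional LATE version.

\begin{rem}[On the conditions of Sun \& Tan]
Their conditions imply Assumptions \ref{a1}--\ref{a2}, apart from the nondegeneracy of $\Ve$. Take their fits on the first pilot block as the learner, with $b\ge\sup|\bar g|$. By (iii), our interval is then asymptotically no longer than theirs. It stays valid when the conditions on their regressions are replaced by the moment bounds in Assumption \ref{a2}. A sequence satisfying (\ref{eq:tune}) exists exactly when $s\log(ep)=o(n^{1/2})$, but choosing it requires a bound on $s$. The default $B=\log\log n$ costs a factor $(\log\log n)^3$.
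\end{rem}

\subsection{Theoretical analysis}

The analysis has two parts. Calibration removes the bias due to $\hat\gamma$. Its correction can be described with $o(n)$ bits, and a stable statistic with so short a description is nearly nonrandom. The averaged fit itself remains random, and we treat it by Stein's method. Below, $C$ denotes constants.

\begin{ass} \label{a1}
Model (\ref{eq:pi}) holds, with $\|f(X)\|_\infty\le C$ and $|\gamma^{*\T}f(X)|\le C$. For constants $\nu>0$ and $\mu>1$, we have $\nu^2\|u_{S_\gamma}\|_1^2\le sE(u^\T f)^2$ whenever $\|u_{S_\gamma^c}\|_1\le\mu\|u_{S_\gamma}\|_1$.
\end{ass}

\begin{ass} \label{a2}
$EU^4\le C$ and $\Ve\ge1/C$. Either $E(|U|\,|X)\le C$, or
\begin{align}
E(u^\T f)^4\le C\{E(u^\T f)^2\}^2\quad\text{for all }u. \label{eq:l4}
\end{align}
\end{ass}

Call a statistic $F$ \emph{stable} if $\|F(\mathcal S)-F(\mathcal S')\|=o_p(1)$ for every coupling of two data sets which both have law $P^n$, share the pilots, and differ in $o_p(n)$ observations.

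\begin{ass} \label{a3}
For fixed $m$ and $A$, the function $\hat g_A$ is stable.
\end{ass}

Any learner trained on the pilots alone is stable, and so is any learner with a nonrandom $L_2$ limit. Ridge regression is stable even when it has no limit, whatever the true outcome regression is (Lemma \ref{l:ridge}).

\begin{thm} \label{t1}
Under Assumptions \ref{a1}--\ref{a3} and (\ref{eq:tune}), fix $m$. There are functions $c_1,c_2$, determined by the pilots, such that for $|J|\le2$ and $k\in J$,
\begin{gather}
\sum_{i\in I_k}\hat\xi_i(U_i-y_i^J)=\sum_{i\in I_k}\xi_i\{U_i-\hat g^J(X_i)-c_{|J|}(X_i)\}+o_p(n^{1/2}), \label{eq:exp}\\
\|g^*-\hat g^J-c_{|J|}\|_v\le\|g^*-\hat g^J\|_v+o_p(1). \label{eq:noharm}
\end{gather}
\end{thm}

For a family $e=(e_A)$, define $e^k$ as in Step 2 and, conditionally on the pilots,
\[
\cE(e)=E\Big\{N^{-1/2}\sum_k\sum_{i\in I_k}\xi_ie^k(X_i)\Big\}^2 .
\]
With the true $\pi$ and no calibration, $N^{1/2}\hat\Delta$ would have variance $\Ve+\cE(g^*-\hat g)$.

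\begin{thm} \label{t2}
Under Assumptions \ref{a1}--\ref{a3} and (\ref{eq:tune}), there is a function $V$ of the pilots such that
\[
(N/V)^{1/2}(\hat\Delta-\Delta)\to_{\mathcal D}\N(0,1),\qquad \hat V=V+o_p(1),\qquad \Ve\le V\le\Ve+\cE(g^*-\hat g)+o_p(1).
\]
\end{thm}

We turn to optimal length. Let $W=(X,Z,D)$ and let $h(W)\in\mathbb R^q$, with $q$ unrestricted. Suppose that, in the sub-Gaussian norm,
\begin{align}
\|u^\T h(X,z,d)\|_{\psi_2}\le C\|u\|\quad\text{for all }u,z,d. \label{eq:sg}
\end{align}
Fix a law $Q$ of $W$ which satisfies Assumption \ref{a1}, (\ref{eq:l4}) and (\ref{eq:sg}), and has $m_1-m_0\ge1/C$, where $m_z(x)=E(D|Z=z,X=x)$. Subtracting $D\Delta(h)/\kappa$ from $h$, we may assume $\Delta(h)=0$. For fixed $\sigma>0$, let $\mathcal P_n$ contain the IV laws with $W\sim Q$ and
\begin{gather*}
Y=\theta D+\beta^\T h(W)+\varepsilon,\qquad |\theta|\le1,\quad\|\beta\|\le1,\\
E(\varepsilon|W)=0,\qquad \sigma^2/2\le E(\varepsilon^2|W)\le\sigma^2,\qquad E\varepsilon^4\le C,
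\end{gather*}
where $C\ge3\sigma^4$. The LATE is $\theta$. Ellipsoids are covered by transforming $h$ linearly.

Let $\bar h=E_Q(\omega h|X)$, so that $g^*=\beta^\T\bar h$ for $U=Y-\theta D$. For $\Lambda\succeq0$ and $j$ observations, define
\begin{align}
\Gamma_j=\Lambda^{1/2}\Big(I+\sigma^{-2}\sum_{i\le j}\Lambda^{1/2}h_ih_i^\T\Lambda^{1/2}\Big)^{-1}\Lambda^{1/2},\qquad
\hat\beta=\sigma^{-2}\Gamma_j\sum_{i\le j}h_iU_i. \label{eq:ridge}
\end{align}
The \emph{ridge fit} is $\hat\beta^\T\bar h$. Its Bayes risk in $\|\cdot\|_v^2$, for $\beta\sim\N(0,\Lambda)$ and noise variance $\sigma^2$, is $\cR(\Lambda,j)=E\{\bar h^\T E(\Gamma_j)\bar h/v\}$. Put
\[
\cR_n=\max_{\Lambda\succeq0,\ \tr\Lambda\le1}\cR(\Lambda,n),\qquad
L_n(P)=\frac{2z_{\alpha/2}}{\kappa}\Big\{\frac{\Ve(P)+\cR_n}{n}\Big\}^{1/2}.
\]

\begin{thm} \label{t3}
Assume (\ref{eq:tune}), and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] There are $\epsilon$, $b$ and a learner, which is a truncated convex combination of ridge fits, such that (\ref{eq:ci}) has length at most $(1+\eta)L_n(P)$ with probability tending to 1, uniformly on $\mathcal P_n$. This learner is stable under every law with (\ref{eq:sg}) and $EU^4\le C$.
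\item[(ii)] Let $h(x,z,d)$ be free of $z$. Consider any interval with asymptotic coverage at least $1-\alpha$ along all sequences of IV laws which have propensity score $\pi$, have $\kappa$ bounded away from 0, and satisfy Assumptions \ref{a1}--\ref{a2} and (\ref{eq:sg}) with some constants. It cannot have length at most $(1-\eta)L_n(P)$ with probability tending to 1 uniformly on $\mathcal P_n$.
\end{itemize}
\end{thm}

\begin{rem}[On dense effect heterogeneity]
Let $h=rDX'$, where $X'$ is a vector of $q$ covariates which are independent copies of a symmetric sub-Gaussian variable of variance 1, independent of the rest of $W$. Suppose that $q/\{nP(D=1)\}\to\varrho\in(0,\infty)$. Concavity in $\Lambda$ and invariance under signed permutations show that $\Lambda=I/q$ is least favorable. The Marchenko--Pastur calculation of ridge risk (e.g., Dicker 2016) gives
\[
\cR_n=R\,E(\bar m^2/v)+o(1),\qquad \frac1R=\frac1{r^2}+\frac1{\varrho(\sigma^2+R)},
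\]
where $\bar m=(1-\pi)m_1+\pi m_0$. Thus the semiparametric bound is unattainable. An adjustment which ignores the dense component has $r^2$ in place of $R$ when $\|\beta\|=1$. For $\varrho=1$ and $r^2=6\sigma^2$, we get $R=2\sigma^2$, so two thirds of that excess variance can be removed, and no more.
\end{rem}

\begin{rem}[On local efficiency]
The learner in Theorem \ref{t3}(i) is tuned to $Q$, $\sigma$ and the ellipsoid, which act as a working model. If they are wrong, the interval may be longer, but Proposition \ref{pro} still gives its coverage.
\end{rem}

\section{Conclusion}

Model-assisted inference about the population LATE needs neither sparse nor convergent regression fits. Over ellipsoids, the exact cost of a dense outcome model is $\cR_n/\kappa^2$, and a sparse unknown instrument model adds nothing to it. We have not relaxed the condition on $s$ or allowed that model to be wrong. The lower bound is proved only for regressors free of $z$. The results are asymptotic, with slowly growing $m$, and finite-sample performance has not been studied.

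\vspace{.3in}
\centerline{\bf\Large References}
{\small
\begin{description}\addtolength{\itemsep}{-.08in}
\item Anderson, T.W. and Rubin, H. (1949) Estimation of the parameters of a single equation in a complete system of stochastic equations, {\em Ann. Math. Statist.}, 20, 46--63.
\item Angrist, J.D., Imbens, G.W. and Rubin, D.B. (1996) Identification of causal effects using instrumental variables, {\em J. Amer. Statist. Assoc.}, 91, 444--455.
\item Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011) {\em Normal Approximation by Stein's Method}, Springer.
\item Chen, Q., Syrgkanis, V. and Austern, M. (2022) Debiased machine learning without sample-splitting for stable estimators, {\em NeurIPS}.
\item Dicker, L.H. (2016) Ridge regression and asymptotic minimax estimation over spheres of growing dimension, {\em Bernoulli}, 22, 1--37.
\item Fan, K. (1953) Minimax theorems, {\em Proc. Natl. Acad. Sci.}, 39, 42--47.
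\item Fr\"olich, M. (2007) Nonparametric IV estimation of local average treatment effects with covariates, {\em J. Econometrics}, 139, 35--75.
\item Gu, Y. (2026) Optimal use of a black-box learner in semiparametric estimation, arXiv:2607.21541.
\item Hsu, D., Kakade, S.M. and Zhang, T. (2012) A tail inequality for quadratic forms of subgaussian random vectors, {\em Electron. Commun. Probab.}, 17, no.~52.
\item Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022) A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond, arXiv:2205.10198.
\item Liu, L., Wang, X. and Wang, Y. (2023) Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity, arXiv:2305.04174.
\item Lu, X., Yang, F. and Wang, Y. (2023) Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates, arXiv:2309.02073.
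\item Ma, Y. (2023) Identification-robust inference for the LATE with high-dimensional covariates, arXiv:2302.09756.
\item Marton, K. (1986) A simple proof of the blowing-up lemma, {\em IEEE Trans. Inform. Theory}, 32, 445--446.
\item Mou, W., Wainwright, M.J. and Bartlett, P.L. (2022) Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency, arXiv:2209.13075.
\item Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise, {\em Probl. Inf. Transm.}, 16, 120--133.
\item Robins, J.M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, {\em Stat. Med.}, 16, 285--319.
\item Smucler, E., Rotnitzky, A. and Robins, J.M. (2019) A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts, arXiv:1904.03737.
\item Soloff, J.A., Barber, R.F. and Willett, R. (2024) Bagging provides assumption-free stability, {\em J. Mach. Learn. Res.}, 25.
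\item Sun, B. and Tan, Z. (2020) High-dimensional model-assisted inference for local average treatment effects with instrumental variables, arXiv:2009.09286.
\item Tan, Z. (2006) Regression and weighting methods for causal inference using instrumental variables, {\em J. Amer. Statist. Assoc.}, 101, 1607--1618.
\item Tan, Z. (2020) Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data, {\em Ann. Statist.}, 48, 811--837.
\item Wager, S., Du, W., Taylor, J. and Tibshirani, R.J. (2016) High-dimensional regression adjustments in randomized experiments, {\em Proc. Natl. Acad. Sci.}, 113, 12673--12678.
\item Wang, Y. and Shah, R.D. (2020) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, arXiv:2011.08661.
\item Wu, E. and Gagnon-Bartsch, J.A. (2018) The LOOP estimator: Adjusting for covariates in randomized experiments, {\em Evaluation Review}, 42, 458--488.
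\end{description}}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

Here $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $m$ fixed. Constants $C$ are free of $m$ and $n$, and inequalities hold for large $n$. The $L_j$ norm of a random variable is $\|\cdot\|_{L_j}$.

\subsection{Probability lemmas}

If $Ew^2\le C$, then symmetrization and Hoeffding's inequality give, on any block,
\begin{align}
E\|(\tilde E-E)(wf)\|_\infty=O(\lambda/B). \label{s:max}
\end{align}

\begin{lem} \label{l:lasso}
Let $\delta=(\hat\gamma-\gamma^*)^\T f$. With probability tending to 1, $\|\hat\gamma-\gamma^*\|_1\le Cs\lambda=o(1)$ and $\|\delta\|^2\le Cs\lambda^2$.
\end{lem}

\begin{proof}
We use the following result of Tan (2020), restated in Theorem 1 of Sun \& Tan (2020). Under Assumption \ref{a1}, take $n_0$ observations and penalty $A_0\lambda_0$, where $A_0$ is a large constant and $\lambda_0^2=\log\{(1+p)/\epsilon_0\}/n_0$. If $s\lambda_0$ is small, then with probability $1-C\epsilon_0$,
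\[
\|\hat\gamma-\gamma^*\|_1\le Cs\lambda_0,\qquad \tilde E(Z\omega\delta^2)\le Cs\lambda_0^2 .
\]
Our penalty corresponds to $\epsilon_0\to0$, since $B\to\infty$. The entries of $(\tilde E-E)(Z\omega ff^\T)$ are uniformly $o_p(\lambda)$. Hence $E\{(1-\pi)\delta^2\}\le Cs\lambda^2+o_p(s^2\lambda^3)$.
\end{proof}

\begin{lem} \label{l:marton}
Let $\mathcal S$ consist of at most $n$ independent observations, and let $\Xi$ take $e^{o(n)}$ values.

(i) There is a copy $\mathcal S'$ of $\mathcal S$, independent of $\Xi$, which differs from $\mathcal S$ in $o(n)$ observations on average.

(ii) Let $F(\mathcal S)$ be bounded, stable and Hilbert-valued. If $E\|F-F_0(\Xi)\|^2\to0$ for some $F_0$, then $E\|F-EF\|^2\to0$. In particular, a bounded stable real statistic has vanishing variance.
\end{lem}

\begin{proof}
By Marton (1986), a law with Kullback--Leibler divergence $K$ from a product of $n$ laws can be coupled to it with expected Hamming distance at most $(nK/2)^{1/2}$. Apply this to the law of $\mathcal S$ given $\Xi$. The mean of $K$ is at most the entropy of $\Xi$, which proves (i). Independence gives $E\|F-EF\|^2\le E\|F(\mathcal S')-F_0(\Xi)\|^2$, and the right side vanishes by stability. For real $F$, let $\Xi$ be $F$ rounded to a multiple of $1/n$.
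\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $g^\dag=E(\hat\omega U|X)$, with $\hat\gamma$ held fixed.

\begin{lem} \label{l:slater}
With probability tending to 1, there is a function $g^\circ$, determined by the first pilot, with $|g^\circ|\le B$, $\|g^\circ-g^*\|=o(1)$ and $\|E(g^\circ f)-\hat M\|_\infty\le\lambda/2$.
\end{lem}

\begin{proof}
Lemma \ref{l:lasso} gives $\|g^\dag-g^*\|=o(1)$, and (\ref{s:max}) gives $\|E(g^\dag f)-\hat M\|_\infty=o_p(\lambda)$. If $E(|U|\,|X)\le C$, take $g^\circ=g^\dag$. Otherwise let $w=g^\dag-[g^\dag]_{B/2}$, so that $\|w\|\le C/B$. By (\ref{eq:l4}) and H\"older's inequality, the $L_1$ and $L_2$ norms are equivalent on the span of $f$. Thus $|E(wu^\T f)|\le(C/B)E|u^\T f|$. The Hahn--Banach theorem gives $w'$ with $|w'|\le C/B$ and $E(w'f)=E(wf)$. Take $g^\circ=[g^\dag]_{B/2}+w'$.
\end{proof}

Until the end of the proof of Theorem \ref{t2}, we condition on the pilots, within the events of Lemmas \ref{l:lasso} and \ref{l:slater}. Terms $o(1)$ may then be functions of the pilots which vanish in probability. Let $\Pi$ be the projection, in the norm $\|\cdot\|_{\hat v}$, onto $\{y:|y|\le B,\ \|E(yf)-\hat M\|_\infty\le\lambda\}$. Write $g=\hat g^J$ and $\bar y=\Pi g$. Since $g^\circ$ is feasible,
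\begin{align}
\|g^\circ-\bar y\|_{\hat v}\le\|g^\circ-g\|_{\hat v},\qquad \|\bar y\|\le C. \label{s:proj}
\end{align}
The moment constraints are slack at $g^\circ$, so there is a Lagrange multiplier $\zeta$ with
\begin{align}
\bar y=[g-\hat v\zeta^\T f]_B,\qquad \zeta^\T\{E(\bar yf)-\hat M\}=\lambda\|\zeta\|_1,\qquad \|\zeta\|_1\le C/\lambda. \label{s:kkt}
\end{align}
For the last bound, evaluate the Lagrangian at $g^\circ$ to get $0\le\|g^\circ-g\|_{\hat v}^2/2-\lambda\|\zeta\|_1/2$.

\begin{lem} \label{l:emp}
Program (\ref{eq:qp}) is feasible with probability tending to 1, and its solution satisfies $\tilde E(y-\bar y)^2=o_p(1)$.
\end{lem}

\begin{proof}
The function $\bar y$ is independent of block $k$. Put $t=B^{-1/2}$. The function $(1-t)\bar y+tg^\circ$ has slack $t\lambda/2$ in the population constraints, so it is feasible for (\ref{eq:qp}) by (\ref{s:max}). The objective $\mathcal Q$ of (\ref{eq:qp}) therefore satisfies $\mathcal Q(y)\le\mathcal Q(\bar y)+o_p(1)$. As $\bar y$ minimizes the Lagrangian pointwise over $[-B,B]$,
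\[
\tilde E\{(y-\bar y)^2/(2\hat v)\}\le\mathcal Q(y)-\mathcal Q(\bar y)+\zeta^\T\tilde E\{(y-\bar y)f\}.
\]
By feasibility of $y$ and (\ref{s:kkt}), the last term is at most $\|\zeta\|_1\|(\tilde E-E)(\bar yf)\|_\infty=O_p(1/B)$.
\end{proof}

\begin{lem} \label{l:shift}
Let $c_{|J|}$ be the mean of the function $\bar y-g$ over the main blocks. Then $E\|\bar y-g-c_{|J|}\|^2=o(1)$.
\end{lem}

\begin{proof}
The function $\bar y-g$ is stable because $\Pi$ is nonexpansive. By (\ref{s:kkt}), it differs from $[-\hat v\zeta^\T f]_B$ by at most $2b$, and only where $|\bar y|\ge B-2b$. That set has probability at most $C/B^2$.

Next we use Maurey's sampling argument. The function $\zeta^\T f$ is a convex combination of 0 and the functions $\pm(C/\lambda)f_j$. An average of $\lceil B/\lambda^2\rceil$ independent draws from this combination has mean squared $L_2$ error at most $C/B$, so some such average has this accuracy. The logarithm of the number of possible averages is $O\{n/B+\log(ep)\}=o(n)$. Lemma \ref{l:marton}(ii) applies.
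\end{proof}

Inequality (\ref{eq:noharm}) follows from (\ref{s:proj}), Lemmas \ref{l:slater} and \ref{l:shift}, and the uniform convergence $\hat v/v\to1$. For (\ref{eq:exp}), condition on everything except $(Z,D,Y)$ in block $k$, which fixes $y$. Taylor expansion gives $\hat\xi-\xi=-\hat\omega\delta+O(\delta^2)$ and $E(\hat\omega|X)=1+O(|\delta|)$. The conditional mean of $\tilde E\{(\hat\xi-\xi)(U-y)\}$ is thus at most, in absolute value,
\[
\|\hat\gamma-\gamma^*\|_1\|\tilde E\{(g^\dag-y)f\}\|_\infty+C\tilde E[\delta^2\{E(|U|\,|X)+B\}]=O_p(Bs\lambda^2)=o_p(n^{-1/2}).
\]
Here we used (\ref{eq:qp}), (\ref{s:max}) and $E(\delta^2|U|)\le C\|\delta\|^2$, which holds in either case of Assumption \ref{a2}. The conditional variance is $o_p(1/n)$, since $\sup|\delta|\to0$. Finally, $\tilde E\{\xi(y-g-c_{|J|})\}$ has conditional mean 0 and, by Lemmas \ref{l:emp}--\ref{l:shift}, conditional variance $o_p(1/n)$. This proves (\ref{eq:exp}). The lower bound on $\Ve$ was not used. \hfill$\Box$

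\subsection{Proofs of Theorem \ref{t2} and Proposition \ref{pro}}

Let $u^J=\xi(U-\hat g^J-c_1)-\Delta$. As a function of $O$, it has mean 0 and norm at most $C$. Define
\[
T_k=N^{-1/2}\sum_{i\in I_k}u^k(O_i),\qquad T_{kl}=N^{-1/2}\sum_{i\in I_k}(u^k-u^{kl})(O_i),
\]
and let $T=\sum_kT_k$, $V=ET^2$ and $\tilde V=\sum_kT_k^2+\sum_{k\ne l}T_{kl}T_{lk}$. Both $T_k$ and $T_{kl}$ are centered given the blocks other than $k$, and $T_k-T_{kl}$ does not involve block $l$. Hence
\begin{align}
E(T_kT_l)=E(T_{kl}T_{lk})\quad(k\ne l),\qquad E\tilde V=V. \label{s:iso}
\end{align}
Put $G_k=T_k+\sum_{l\ne k}T_{lk}$. Then $T-G_k$ does not involve block $k$.

\begin{lem} \label{l:mom}
$\|T_k\|_{L_4}\le Cm^{-1/2}$, $EG_k^2\le C/m$, and $\|T_{kl}T_{lk}\|_{L_{4/3}}\le C/m^2$.
\end{lem}

\begin{proof}
The first bound is Rosenthal's inequality, since $|c_1|\le B+b$ and $B^4=o(n)$.

For fixed data and $x$, expand $\hat g_{A\setminus J}(x)$ in products of the standardized indicators of $l\in A$. Its coefficients of orders one and two are constant multiples of the first and second differences of $J\mapsto\hat g^J(x)$. Parseval's identity gives, with sums over indices outside $J$,
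\begin{align}
\sum_l\|u^J-u^{Jl}\|^2+\sum_{k\ne l}\|u^J-u^{Jk}-u^{Jl}+u^{Jkl}\|^2\le C. \label{s:pars}
\end{align}
By exchangeability, for $|J|\le3$ a first difference has mean square at most $C/m$ and a second difference at most $C/m^2$. Applying the argument for (\ref{s:iso}) to the sum $\sum_lT_{lk}$ bounds its second moment by $Cm\cdot m^{-2}+Cm^2\cdot m^{-3}$. This proves the second claim.

Let $\rho_{kl}=1+m\|u^k-u^{kl}\|^2$ and $\rho_l=1+m\|u^\emptyset-u^l\|^2$. Let $\varsigma_{kl}=m\|u^\emptyset-u^k-u^l+u^{kl}\|^2$. Then $\rho_{kl}\le2(\rho_l+\varsigma_{kl})$, and $\sum\rho_l+\sum\varsigma_{kl}\le Cm$ by (\ref{s:pars}). Thus $\sum_{k\ne l}\rho_{kl}\rho_{lk}\le Cm^2$, and so $E(\rho_{kl}\rho_{lk})\le C$. Since $u^k-u^{kl}$ is bounded, Rosenthal's inequality on block $k$ gives $\|mT_{kl}\rho_{kl}^{-1/2}\|_{L_8}\le C$. H\"older's inequality with exponents $2,8,8$ finishes the proof.
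\end{proof}

\begin{lem} \label{l:var}
$E|\tilde V-V|\le Cm^{-1/12}+o(1)$.
\end{lem}

\begin{proof}
The statistic $\tilde V$ is the average of $H_{kl}=mT_k^2+m(m-1)T_{kl}T_{lk}$ over ordered pairs. Let $E_{kl}$ integrate over blocks $k$ and $l$ only.

Exclude blocks 3 and 4 from every fit in $H_{12}$, and call the result $H'_{12}$. By (\ref{s:pars}), this changes $T_1$ by at most $C/m$ in $L_2$, and $T_{12},T_{21}$ by at most $Cm^{-3/2}$. Hence $E|H_{12}-H_{12}'|\le Cm^{-1/2}$. Let $\bar H_{kl}=[H_{kl}]_K-E_{kl}[H_{kl}]_K$, and define $\bar H'_{12}$ likewise. Since $E(\bar H_{12}'\bar H_{34})=0$, we get $|E(\bar H_{12}\bar H_{34})|\le CKm^{-1/2}$. Two pairs overlap in at most a fraction $C/m$ of cases. Truncation costs at most $CK^{-1/3}$ in $L_1$, by Lemma \ref{l:mom}. With $K=m^{1/4}$, the $L_1$ distance from $\tilde V$ to the average of the $E_{kl}H_{kl}$ is at most
\[
CK^{-1/3}+C(Km^{-1/2}+K^2/m)^{1/2}\le Cm^{-1/12}.
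\]

For fixed $m$, the statistic $E_{12}H_{12}$ is bounded and has mean $V$. It is also stable. Indeed, given a coupling of the other blocks, append common independent blocks 1 and 2. Each of $T_1,T_{12},T_{21}$ then changes by $o(1)$ in $L_2$, because its evaluation block is independent of both versions of the fitted function. Lemma \ref{l:marton}(ii) shows that $E_{12}H_{12}-V\to0$ in $L_2$.
\end{proof}

\begin{lem} \label{l:stein}
If $|\varphi'|$ and $|\varphi''|$ are at most $C$, then $|E\{T\varphi(T)-\tilde V\varphi'(T)\}|\le Cm^{-1/4}+o(1)$.
\end{lem}

\begin{proof}
We have $E\{T_k\varphi(T-G_k)\}=0$. The Taylor remainder of $\varphi(T)$ about $T-G_k$ is at most $C|G_k|^{3/2}$. By Lemma \ref{l:mom}, $E\{T\varphi(T)\}$ is within $Cm^{-1/4}$ of $\sum_kE\{T_kG_k\varphi'(T-G_k)\}$. With $T_k^l=T_k-T_{kl}$,
\[
T_kG_k=T_k^2+\sum_{l\ne k}T_{kl}T_{lk}+\sum_{l\ne k}T_k^lT_{lk}.
\]
In the first two terms, replace $\varphi'(T-G_k)$ by $\varphi'(T)$. Their difference has $L_4$ norm at most $Cm^{-1/4}$, so the total cost is at most $Cm^{-1/4}$.

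In the third term, integrate first over block $k$. This turns $T_k^lT_{lk}$ into $N^{-1/2}\sum_{i\in I_l}w(O_i)$, where $w=E(T_k^lu^l|\mathcal F)$ and $\mathcal F$ is generated by the blocks other than $k,l$. The function $w$ has mean 0, so it suffices to prove $E\|w\|^2\to0$.

Let $\Xi$ be $[T_k^l]_n$ rounded to a multiple of $1/n$. Apply Lemma \ref{l:marton}(i) to block $k$ given $\mathcal F$, and let $\tilde u$ be $u^l$ computed from the new block. Stability gives $E\|u^l-\tilde u\|^2\to0$. Up to vanishing errors, therefore,
\[
w=E(\Xi\tilde u|\mathcal F)=E(\Xi|\mathcal F)E(\tilde u|\mathcal F).
\]
This vanishes because $E(T_k^l|\mathcal F)=0$.
\end{proof}

The orthogonality behind (\ref{eq:var}), with $E(\xi|X)=0$, gives $V=\Ve+\cE(g^*-\hat g-c_1)\ge\Ve$. By (\ref{s:iso}), $c_1$ affects only the terms $ET_k^2$, so (\ref{eq:noharm}) gives the stated upper bound on $V$. Lemma \ref{l:mom} also gives $V\le C$.

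Stein's bound (Chen et al.~2011) controls the Wasserstein distance of a variable $G$ from $\N(0,1)$ by the supremum of $|E\{G\varphi(G)-\varphi'(G)\}|$ over $|\varphi'|\le1$, $|\varphi''|\le2$. By Lemmas \ref{l:var}--\ref{l:stein}, this distance is at most $Cm^{-1/12}+o(1)$ for $G=T/V^{1/2}$.

By Theorem \ref{t1}, up to $o_p(1)$ terms,
\[
N^{1/2}(\hat\Delta-\Delta)=T,\qquad \hat T_k=T_k-T/m,\qquad \hat T_{kl}=T_{kl}+F_k,
\]
where $F_k=N^{-1/2}\sum_{i\in I_k}\xi_i(c_2-c_1)(X_i)$. Nonexpansiveness and (\ref{s:pars}) give $\|c_2-c_1\|\le Cm^{-1/2}$, so $EF_k^2\le C/m^2$. Before taking the positive part, $\hat V-\tilde V$ equals
\[
-T^2/m+2\sum_kF_k(G_k-T_k)+\sum_{k\ne l}F_kF_l+o_p(1).
\]
The three explicit terms have $L_1$ norm at most $Cm^{-1/2}$. Theorem \ref{t2} follows. \hfill$\Box$

\vspace{.1in}
For Proposition \ref{pro}, part (i) is Theorem \ref{t2} with $\Delta(Y-\theta D)=0$. For (ii), Lemma \ref{l:lasso} gives $\tilde\theta-\theta=o_p(1)$, so Assumption \ref{a2} holds for $Y-\tilde\theta D$ with probability tending to 1. Theorem \ref{t1} gives $\hat\kappa-\kappa=O_p(n^{-1/2})$. Now use
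\[
\hat\kappa(\hat\theta-\theta)=\hat\Delta-\Delta(Y-\tilde\theta D)+(\tilde\theta-\theta)(\hat\kappa-\kappa).
\]
For (iii), note that $\cE^{1/2}$ is a seminorm and that $e^k=\epsilon^{-1}E_A(1\{k\notin A\}e_A)$. Jensen's inequality gives
\begin{align}
\cE(e)\le\epsilon^{-2}E_AE\|e_A\|_v^2. \label{s:semi}
\end{align}
Hence $\cE(g^*-\hat g)-\|g^*-\bar g\|_v^2$ vanishes in the iterated limit, and (\ref{eq:var}) applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

Rescale so that $\sigma=1$. Let $\tr\Lambda\le1$, $\phi=\Lambda^{1/2}h$ and $\bar\phi=\Lambda^{1/2}\bar h$. By (\ref{eq:sg}) and Minkowski's inequality, $\|\phi\|$ has bounded moments of each order. If $\phi_1,\phi_2$ and a matrix $K$ with $\|K\|\le1$ are independent, it follows that
\begin{align}
\|\phi_1^\T K\phi_2\|_{L_j}\le C_j\|\Lambda\|^{1/2}. \label{s:bil}
\end{align}
The same holds for $\bar\phi$, since $\bar h(x)$ is a convex combination of the $h(x,z,d)$. For a constant $a>1$, let $\Lambda^a$ be $\Lambda$ with its eigenvalues capped at $a/n$. In this section $C$ is free of $a,\epsilon,b$, while $C_a$ and $O(\cdot)$ may depend on $a$.

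\begin{lem} \label{l:ridge}
Suppose that (\ref{eq:sg}) holds, $EU^4\le C$ and $\|\Lambda\|\le a/n$. Then $E\|\hat\beta\|^4\le C_a$, and $\hat\beta$ is stable, uniformly in $\Lambda$. Consequently, truncated convex combinations of such ridge fits are stable.
\end{lem}

\begin{proof}
Let $\Phi$ have rows $\phi_i^\T$. Then $\hat\beta=\Lambda^{1/2}\hat w$, where $\hat w$ minimizes $\sum(U_i-\phi_i^\T w)^2+\|w\|^2$. Thus $\|\hat\beta\|^2\le(a/n)\sum U_i^2$, which gives the moment bound. A fitted residual $\hat r_i$ is no larger in size than the leave-one-out residual, so $E\hat r_i^4\le C_a$.

For a centered sub-Gaussian vector $x$, we have $\|\Lambda^{1/2}x\|^2\le C(\tr\Lambda+t\|\Lambda\|)$ with probability at least $1-e^{-t}$ (Hsu et al.~2012). Apply this with $t=2n$ to $\sum u_i(h_i-Eh)$, for $u$ in a $1/2$-net of the unit sphere of size at most $5^n$. Since $n^{1/2}\|E\phi\|=O(1)$, we obtain $\|\Phi\|=O_p(1)$.

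If two samples differ on a set $H$, their normal equations give
\[
(I+\Phi_{H^c}^\T\Phi_{H^c})(\hat w-\hat w')=\Phi_H^\T\hat r_H-\Phi_H^{\prime\T}\hat r'_H .
\]
For $|H|=o_p(n)$, we have $\|\hat r_H\|^2\le(|H|\sum\hat r_i^4)^{1/2}=o_p(n)$, and likewise for $\hat r'_H$. Hence $\|\hat\beta-\hat\beta'\|=o_p(1)$. The moment bound upgrades this to convergence in mean, which is preserved by convex combination.
\end{proof}

\begin{lem} \label{l:cont}
For $j\le n$, we have $\cR(\Lambda,j)\le C$ and
\[
0\le\cR(\Lambda,j)-\cR(\Lambda,n)\le C\{(n-j)/(j+1)\}^{1/2},\qquad 0\le\cR(\Lambda,n)-\cR(\Lambda^a,n)\le Ca^{-1/2}.
\]
\end{lem}

\begin{proof}
Boundedness follows from $\Gamma_j\preceq\Lambda$. Each comparison involves posterior covariances $\Gamma\succeq\Gamma'$. For a new observation put $R=h^\T\Gamma h$ and $R'=h^\T\Gamma'h$. By Jensen's inequality and then Cauchy--Schwarz, the difference of risks is at most
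\[
CE(R-R')\le C\big[E\{R/(1+R)\}-E\{R'/(1+R')\}\big]^{1/2}.
\]
For $\Gamma=\Gamma_j$, the quantity $(j+1)E\{R/(1+R)\}$ is the expected trace of the ridge hat matrix on $j+1$ observations. This trace increases when observations are added, which proves the first comparison. Capping changes it by at most $\mathrm{rank}(\Lambda-\Lambda^a)\le n/a$, which proves the second.
\end{proof}

\noindent{\bf Proof of (i).}
First take $U=Y-\theta D$. Let $\mathcal G$ be the convex hull of the ridge fits with $\tr\Lambda\le1$ and $\|\Lambda\|\le a/n$. These fits are linear in the responses. For $\hat g\in\mathcal G$, the quantity $\cE(g^*-\hat g)$ is therefore a quadratic form in $\beta$ plus a noise term, which is largest at noise variance 1. Let $\cE(\hat g,\Lambda)$ be its mean for $\beta\sim\N(0,\Lambda)$ at that variance.

Given $\Lambda$, let $\hat g$ be the ridge fit for $\Lambda^a$. Then $\cE(\hat g,\Lambda)$ is the sum of $\cE(\hat g,\Lambda^a)$ and a noiseless contribution from $\beta\sim\N(0,\Lambda-\Lambda^a)$. Let $n_A$ count the observations in $A$. The ratio $n_A/n$ tends to $1-\epsilon$ in probability as $m\to\infty$.

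\emph{The noiseless contribution.} Here $\beta$ lies in the eigenspace of $\Lambda^a$ with eigenvalue $a/n$. Comparing the ridge objective with its value at $\beta$ shows that $\|\hat\beta\|\le\|\beta\|$ and that the residual sum of squares is at most $n\|\beta\|^2/a$. The prediction error at a new observation is $r=\hat r(1+R)$, where $R=h^\T\Gamma_{n_A}h$ and $\hat r$ is its fitted residual after inclusion. Thus
\[
Er^2\le\|\hat r\|_{L_2}\|r\|_{L_4}\|1+R\|_{L_4}\le C\|\beta\|^2\min\big[1,\{n/(an_A+a)\}^{1/2}\big].
\]
By (\ref{s:semi}), this contribution is at most $C\epsilon^{-2}a^{-1/2}$ for large $m$.

\emph{The term $\cE(\hat g,\Lambda^a)$.} By Jensen's inequality and Lemma \ref{l:cont}, the products within blocks contribute at most $E_A\cR(\Lambda^a,n_{A\setminus\{1\}})\le\cR_n+C\epsilon^{1/2}$ for large $m$.

For products across blocks, take $i\in I_k$ and $j\in I_l$, with $k\ne l$, $k\notin A$ and $l\notin A'$. Define $\phi$ using $\Lambda^a$, and let $K_A=(I+\Phi_A^\T\Phi_A)^{-1}$. Averaging over the prior and the noise gives
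\[
E\{\xi_i\xi_j(g^*-\hat g_A)(X_i)(g^*-\hat g_{A'})(X_j)\}=E(\xi_i\xi_j\bar\phi_i^\T K_AK_{A\cap A'}^{-1}K_{A'}\bar\phi_j).
\]
Let $K$ be $K_A$ without observation $j$, and $K'$ be $K_{A'}$ without observation $i$. Since $E(\xi\bar\phi)=0$, we may replace $K_A$ by $K_A-K$ and $K_{A'}$ by $K_{A'}-K'$. The Sherman--Morrison formula then bounds the integrand by
\[
C\,|\bar\phi_i^\T K\phi_j|\;|\phi_j^\T KK_{A\cap A'}^{-1}K'\phi_i|\;|\phi_i^\T K'\bar\phi_j| .
\]
The middle matrix has norm at most 1, because $KK_{A\cap A'}^{-1}K\preceq I$ and likewise for $K'$. By (\ref{s:bil}) the expectation is $O(n^{-3/2})$. These products contribute $O(n^{-1/2})$ in total.

The function $\cE(\hat g,\Lambda)$ is convex on $\mathcal G$, and affine and continuous on the compact convex set of $\Lambda$. The minimax theorem (Fan 1953) therefore gives one $\hat g\in\mathcal G$ with
\[
\sup_{\mathcal P_n}\cE(g^*-\hat g)\le\cR_n+C\epsilon^{1/2}+C\epsilon^{-2}a^{-1/2}+o(1).
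\]
By Lemma \ref{l:ridge} and (\ref{s:semi}), truncation at $b$ changes $\cE^{1/2}$ by at most $C_a/(\epsilon b)$. Replacing $\theta$ by $\tilde\theta$ changes it, and $\Ve$, by $o_p(1)$. Choose $\epsilon$ small, then $a$ large, then $b$ large. Theorem \ref{t2} and Lemma \ref{l:ridge} give (i). \hfill$\Box$

\vspace{.1in}
\noindent{\bf Proof of (ii).}
Let $\Lambda_*$ attain $\cR_n$, and take $\Lambda=(1-1/a)\Lambda_*^a$. Lemma \ref{l:cont} and concavity give $\cR:=\cR(\Lambda,n-1)\ge\cR_n-Ca^{-1/2}$. Draw $\beta\sim\N(0,\Lambda)$. Let $P_{\beta,0}$ have $W\sim Q$, $\theta=0$ and independent standard normal noise. Define
\begin{gather*}
k=\xi(h-\bar h),\qquad \chi=\bar h^\T E(\Gamma_{n-1})h,\qquad V_0=E(k^\T\Lambda k)+E\xi^2+\cR,\\
S=n^{-1/2}\sum_i\{\beta^\T k_i+\xi_i(1+\chi_i)\varepsilon_i\}.
\end{gather*}
Then $Ek=0$, $E(\xi k|X)=0$ and $E(\xi^2\chi)=\cR$. Since $\tr\Lambda^2\le a/n$, there is a set $\mathcal B_n$ of prior probability tending to 1 on which $\|\beta\|\le1$ and $E(\beta^\T k)^2=E(k^\T\Lambda k)+o(1)$. On this set, $\Ve+\cR=V_0+o(1)$. Write $\mathbf W=(W_1,\ldots,W_n)$.

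\begin{lem} \label{l:info}
Let $\bar S$ be the posterior mean of $S$ given the data. Given $\mathbf W$, it is centered normal with variance $V_0+o_p(1)$.
\end{lem}

\begin{proof}
Given $\mathbf W$, the variables $\beta$, $S$ and $Y_i$ are jointly normal. Since $Ek=0$ and $\tr\Lambda^2\to0$,
\begin{align}
\var(S|\mathbf W)=E(k^\T\Lambda k)+E\{\xi^2(1+\chi)^2\}+o_p(1)=V_0+\cR+E(\xi^2\chi^2)+o_p(1). \label{s:total}
\end{align}
Substituting $\varepsilon_i=Y_i-\beta^\T h_i$ shows that the posterior variance of $S$ is $w^\T\Gamma_nw/n$, where $w=\sum w_i$ and $w_i=\xi_i(\bar h_i+\chi_ih_i)$. It suffices to show that this equals $\cR+E(\xi^2\chi^2)+o_p(1)$.

Put $\Gamma=\Gamma_{n-1}$ and $w_-=w-w_n$. Separating $w_-$ into its mean and a centered sum gives $E\|\Lambda^{1/2}w_-\|^8=O(n^4)$. Hence $w_-^\T\Gamma h_n$ and $w_-^\T\Gamma\bar h_n$ are bounded in $L_8$. It follows that
\[
w^\T\Gamma_nw-w_-^\T\Gamma w_-=2w_-^\T\Gamma w_n+w_n^\T\Gamma w_n-\frac{(w^\T\Gamma h_n)^2}{1+h_n^\T\Gamma h_n}
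\]
is bounded in $L_2$. By the Efron--Stein inequality, $w^\T\Gamma_nw/n$ has variance $O(1/n)$.

Its mean is $E(w^\T\Gamma_nw_n)$, and the Sherman--Morrison formula gives
\[
\Gamma_nw_n=\xi_n\Gamma\Big(\bar h_n+\frac{\chi_n-\bar h_n^\T\Gamma h_n}{1+h_n^\T\Gamma h_n}\,h_n\Big).
\]
By Efron--Stein and (\ref{s:bil}), the numerator has second moment $O(n\|\Lambda\|^2)=o(1)$. Also $E(\xi_nw_-^\T\Gamma\bar h_n)=0$. The mean is therefore $E(\xi_nw_n^\T\Gamma\bar h_n)+o(1)=\cR+E(\xi^2\chi^2)+o(1)$.
\end{proof}

We now construct alternatives with score $S$. Since $h$ is free of $z$,
\[
\beta^\T k=\xi\{D-E(\omega D|X)\}\tau_\beta(X),\qquad \tau_\beta(x)=\beta^\T\{h(x,z,1)-h(x,z,0)\}.
\]
Truncate $\tau_\beta$ at $\log n$ in this formula and subtract the mean, to obtain $k_\beta$. For $\beta\in\mathcal B_n$ and bounded $t$, let $P_{\beta,t}$ give $W$ the density $1+tn^{-1/2}k_\beta$ relative to $Q$. Given $W$, let $Y$ be normal with variance 1 and mean $\beta^\T h+\delta_{ZD}(X)$, where
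\[
\delta_{ZD}(X)=tn^{-1/2}[\xi(1+\chi)]_{\log n}.
\]
Outside $\mathcal B_n$, put $P_{\beta,t}=P_{\beta,0}$. The conditional mean of $\xi\{D-E(\omega D|X)\}$ given $(X,Z)$ is $m_1-m_0$, which is free of $Z$. Thus $\pi$ is unchanged. Uniformly on $\mathcal B_n$, the ratio $\theta_{\beta,t}=\Delta(Y)/\Delta(D)$ satisfies
\begin{align}
\kappa n^{1/2}\theta_{\beta,t}=t\big[E(\beta^\T k)^2+E\{\xi^2(1+\chi)\}\big]+o(1)=tV_0+o(1). \label{s:shift}
\end{align}

These laws are indistinguishable from IV laws. Let $m_z$ now denote the perturbed treatment regressions, whose difference remains bounded below. Given $X$, and independently of $Z$, draw always-takers, compliers and never-takers with probabilities $m_0$, $m_1-m_0$ and $1-m_1$. Let $Y(d)$ be $\beta^\T h(X,z,d)+\varepsilon$ plus a shift. The shift is $\delta_{01}$ for always-takers and $\delta_{10}$ for never-takers. For compliers it is
\[
\frac{m_1\delta_{11}-m_0\delta_{01}}{m_1-m_0}\quad(d=1),\qquad \frac{(1-m_0)\delta_{00}-(1-m_1)\delta_{10}}{m_1-m_0}\quad(d=0).
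\]
This IV law has the same distribution of $W$ and the same $E(Y|W)$ as $P_{\beta,t}$, so its LATE is $\theta_{\beta,t}$. It satisfies the conditions in (ii), and belongs to $\mathcal P_n$ when $t=0$. Given $W$, its outcome is a normal location mixture. The $\chi^2$ divergence of that mixture from the normal law in $P_{\beta,t}$ is $Ee^{xx'}-1=O(n^{-2}\log^4n)$, where $x,x'$ are independent centered shifts. The two laws of the sample are thus $o(1)$ apart in total variation.

A second-order expansion and (\ref{s:total}) show that the log-likelihood ratio of $P_{\beta,t}^n$ to $P_{\beta,0}^n$ is $tS-t^2\var(S|\mathbf W)/2+o_p(1)$, under the joint law of $\beta$ and the data. The likelihood ratio and $\exp\{tS-t^2\var(S|\mathbf W)/2\}$ both have mean 1. Along subsequences they have a common lognormal limit of mean 1, so their difference vanishes in $L_1$. Take posterior expectations and apply Lemma \ref{l:info}. The likelihood ratio of the mixtures over $\beta$ is
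\begin{align}
\mathcal L_t=\exp(t\bar S-t^2V_0/2)+o_p(1),\qquad \bar S/V_0^{1/2}\to_{\mathcal D}\N(0,1). \label{s:lan}
\end{align}
It is uniformly integrable, and the mixtures are contiguous.

Suppose that an interval has both the coverage and the length described in (ii). Put $z'=(1-\eta/2)z_{\alpha/2}$ and $t_j=2z'j/V_0^{1/2}$ for $j=1,\ldots,K$. Multiply the interval by $\kappa(n/V_0)^{1/2}$. For large $a$, we can enlarge it by a small fixed amount at each end and keep its length below $2z'$, with probability tending to 1. By contiguity, this holds under each mixture. By (\ref{s:shift}), under the $j$th mixture the enlarged interval contains $2z'j$, and no other multiple of $2z'$, with probability at least $1-\alpha-o(1)$.

However, no rule identifies $j$ with average probability above $K^{-1}E\max_j\mathcal L_{t_j}$. By (\ref{s:lan}), its limit is at most $P\{|\N(0,1)|\le z'\}+1/K$. This is below $1-\alpha$ for large $K$, a contradiction. \hfill$\Box$

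\end{document}
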